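\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\FL}{\mathcal{F}_L}
\newcommand{\Op}{\mathcal{U}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title[Parameter order in warm-started OA]{The order of the parameter values in warm-started outer approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cut tightening warm-starts outer approximation on a sequence of convex mixed-integer nonlinear programs by linearizing each new problem at all earlier points. Its one-iteration guarantee covers parameters on the right-hand side. We count its iterations when $k$ parameters also change the gradients. We assume smooth data and feasible continuous subproblems whose primal and dual solutions are Lipschitz in the parameters.

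Suppose that the starting integer assignment is optimal throughout and that all others are worse by at least $\sigma$. Fix $k$, the regularity constants and the number of assignments. Then the total number of iterations beyond one per problem is $O(\sigma^{-(k+1)/2})$, for any number of parameter values in any order. This exceeds the right-hand side rate by a factor $\sigma^{-1/2}$, and it is sharp. On a convex quadratic example, it is attained by every sweep of a fine grid that is monotone in the first coordinate. A random order reduces the expected number to $\sigma^{-k/2}$, up to factors logarithmic in $1/\sigma$ and in the number of values, and no order achieves a smaller exponent on that example. For a family of sparse regression problems with nearly tied supports, a monotone sweep visits every support of full size in every problem, while a random order averages $1+o(1)$ iterations per problem.
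\end{abstract}

\maketitle

\section{Introduction}

Outer Approximation (OA) \cite{DG,FL} solves a convex Mixed-Integer Nonlinear Program (MINLP) by alternating between continuous nonlinear (NLP) subproblems and a mixed-integer linear (MILP) relaxation. Tamm, Eichfelder and Kronqvist \cite{TEK} studied how to warm-start it when a problem must be solved for many values of a parameter $\lambda$. Their most successful rule, \emph{cut tightening}, keeps all linearization points and recomputes the cuts there for the new parameter value. For a parameter on the right-hand side, and under stability and uniqueness assumptions, they proved that one iteration suffices after a small enough decrease of the parameter \cite[Theorem~13]{TEK}.

They also applied the rule, with good results, to a sweep over the regularization weight in sparse linear regression. That parameter changes the gradients, so the theorem does not cover it. We ask two questions. Is cut tightening as efficient for such parameters as it is for right-hand sides? Does it matter in which order the parameter values are solved?

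Our answers concern problems with $k$ parameters, smooth data, and feasible NLP subproblems with Lipschitz primal and dual solutions (Assumption~\ref{as:reg}). For this summary, suppose that the starting assignment is always optimal and that every other assignment is worse by at least $\sigma$. A constant optimal assignment is the case that \cite{TEK} found most favourable. Call all iterations after the first one of each problem \emph{extra}, and regard $k$, the regularity constants and the number of assignments as fixed. The contributions are as follows.
\begin{enumerate}
\item[I)] In any order, and for any number of parameter values, there are $O(\sigma^{-(k+1)/2})$ extra iterations in total (Theorem~\ref{thm:upper}). For right-hand side parameters the bound is $O(\sigma^{-k/2})$.
\item[II)] The larger exponent is attained by the customary order. Suppose that the objective is strongly convex, the constraints are linear, and some other assignment that is nondegenerate (Assumption~\ref{as:nondeg}) stays within $O(\sigma)$ of the optimum. For small $\sigma$, every monotone sweep of a fine grid then needs $\Omega(\sigma^{-(k+1)/2})$ extra iterations, and every order needs $\Omega(\sigma^{-k/2})$ (Theorem~\ref{thm:lower}).
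\item[III)] Solving $K$ values in random order, with no change to the algorithm, gives $O(\sigma^{-k/2}\log(2/\sigma)\log(2K))$ extra iterations in expectation (Theorem~\ref{thm:random}).
\end{enumerate}
In the regression formulation of \cite{TEK}, with nearly tied supports, the order can make the difference between enumerating all supports of full size and needing about one iteration per problem (Corollary~\ref{cor:slr}).

The rate $\sigma^{-k/2}$ is classical for polyhedral approximation of convex sets and functions \cite{BI,Du,Ro}, and the right-hand side bound in I) is included only for comparison. Approximation schemes for multiobjective and parametric convex MINLPs are analyzed in \cite{Di,LKS,MA}. For continuous problems with one parameter, approximate solution paths with $O(1/\sigma)$ pieces were constructed in \cite{GJL}, and with $O(1/\sqrt{\sigma})$ pieces under concave parameter dependence in \cite{GMLS}. These are the closest analogues of our two rates for $k=1$. Those methods choose where to solve their subproblems, whereas cut tightening adds a point for a competing assignment only when the MILP proposes it. The worst-case examples for OA in \cite{FL,HBO} concern a single problem. The use of a random order is borrowed from incremental geometric algorithms \cite{CS,GKS}. We know of no earlier appearance of the exponent $(k+1)/2$, or of the dependence on the order, in the analysis of OA.

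Section~\ref{sec:back} gives the setting and an illustrative example. Section~\ref{sec:theory} proves the upper and lower bounds, and Section~\ref{sec:rules} gives two ways to recover the smaller exponent. Section~\ref{sec:ex} applies the results to three families of problems, and Section~\ref{sec:concl} concludes.

\section{Problem formulation and background}\label{sec:back}

\subsection{Notation}
Norms are Euclidean norms or the associated operator norms, and $\dist(z,\varnothing)=\infty$. The parameter set is $P=[0,1]^k$, and $G_N=\{0,1/N,\dots,1\}^k$. A \emph{monotone sweep} is an ordering of $G_N$ along which the first coordinate is nondecreasing or nonincreasing. The lexicographic order is an example. Unless stated otherwise, the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $k$ and on the number $L$ introduced below.

\subsection{Parameterized convex MINLP}
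For $\lambda\in P$ consider
\begin{equation}\tag{$P_\lambda$}\label{eq:P}
\min\ c^\top x+d^\top y\quad\text{s.t.}\quad g^\lambda(x,y)\le 0,\quad (x,y)\in\FL,\quad y\in\Z^m .
\end{equation}
Here $\FL$ is a polytope, and the components of $g^\lambda$ are convex and continuously differentiable. The parameter is \emph{on the right-hand side} if $g^\lambda=g-F\lambda$ for a matrix $F$.

Let $X_y=\{x\mid (x,y)\in\FL\}$, and let $Y$ be the set of $y\in\Z^m$ with $X_y\ne\varnothing$. We call its elements \emph{assignments}. Fixing $y\in Y$ in \eqref{eq:P} gives the subproblem NLP$(y,\lambda)$, with optimal value $v_y(\lambda)$. Put $v(\lambda)=\min_{y\in Y}v_y(\lambda)$.

\begin{assumption}\label{as:reg}
There is a number $L\ge1$ such that the following hold.
\begin{enumerate}
\item[(a)] The diameter of $\FL$ is at most $L$. The function $g$ is three times continuously differentiable in $(\lambda,x)$, and these derivatives of orders one to three have norm at most $L$ on $P\times\FL$.
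\item[(b)] For all $y\in Y$ and $\lambda\in P$, NLP$(y,\lambda)$ has a unique optimal solution $x_y(\lambda)$, with a KKT multiplier $\mu_y(\lambda)\ge0$ for $g^\lambda$ of norm at most $L$.
\item[(c)] The maps $x_y$ and $\mu_y$ are $L$-Lipschitz on $P$.
\end{enumerate}
\end{assumption}

Given (a), parts (b) and (c) hold for some $L$ if all subproblems are feasible and satisfy the linear independence constraint qualification and the strong second-order sufficient condition \cite{Rob}.

We say that \eqref{eq:P} has \emph{objective form} if it is the epigraph formulation of minimizing $f^\lambda(u)+d^\top y$ subject to linear constraints. That is, $x=(u,t)$, the objective is $t+d^\top y$, and $g^\lambda=f^\lambda(u)-t$. Moreover $X_y=U_y\times[-T,T]$ with $T\ge1+\max|f|$. We then write $u_y(\lambda)$ for the $u$-part of $x_y(\lambda)$.

In objective form, if $f^\lambda$ is $\alpha$-strongly convex, then (a) implies (b) and (c) with $\mu_y=1$, after enlarging $L$. Indeed, the optimality conditions at $\lambda$ and $\nu$ give
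\[
\alpha\|u_y(\lambda)-u_y(\nu)\|\le\|\nabla f^\lambda(u_y(\nu))-\nabla f^\nu(u_y(\nu))\|\le L\|\lambda-\nu\| .
\]

\subsection{Outer approximation with cut tightening}
For a finite set $\X$ of linearization points, MILP$(\X,\lambda)$ is \eqref{eq:P} with $g^\lambda$ replaced by its linearizations at the points of $\X$. Let $m_y(\X,\lambda)\le v_y(\lambda)$ be its optimal value when $y$ is fixed.

Fix a tolerance $\varepsilon\ge0$. An OA iteration at $\lambda$ first \emph{visits} an assignment $y$: it solves NLP$(y,\lambda)$ and adds $(x_y(\lambda),y)$ to $\X$. If $v_y(\lambda)$ is strictly below the upper bound $UB$, which is $\infty$ at the start of each problem, then $y$ becomes the incumbent and $UB=v_y(\lambda)$. Next, MILP$(\X,\lambda)$ is solved, with value $LB$. The algorithm stops if $UB-LB\le\varepsilon$. Otherwise the next iteration visits the integer part of the MILP solution. Ties in the MILP are broken by any fixed rule that does not look at later parameter values.

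The first problem starts with $\X=\varnothing$ and a given assignment. With cut tightening \cite{TEK}, every later problem inherits the whole set $\X$ and starts by visiting the previous incumbent.

A visit that is not the first one of its problem is \emph{extra}. Its \emph{error} is $v_y(\lambda)-m_y(\X,\lambda)$, where $\X$ belongs to the MILP that proposed $y$. The number of iterations for $K$ problems is $K$ plus the number of extra visits. We write $V_y$ for the set of parameter values at which $y$ has been visited so far.

\begin{definition}
A run is \emph{stable with margin $\sigma$} if its first problem starts with an assignment $y^*$ that is optimal for all $\lambda\in P$, and
\[
v_y(\lambda)-v(\lambda)+\varepsilon\ge\sigma\qquad\text{for all }y\in Y\setminus\{y^*\}\text{ and }\lambda\in P .
\]
\end{definition}

The margin may thus come from a gap between the assignments or from the tolerance. In a stable run, every problem starts and ends with the incumbent $y^*$.

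\subsection{Illustrative example}
\begin{example}\label{ex:one}
Suppose that the subproblem of some assignment is to minimize $(u-\lambda)^2$ over $u\in[-1,2]$. A visit at $\nu$ leaves the point $u=\nu$. At the parameter value $\lambda$, the cut at this point is
\[
t\ge(u-\lambda)^2-(u-\nu)^2 .
\]
With $\nu=\lambda-h$ and $h>0$, the cut allows $t=-2h-h^2$ at $u=\lambda+1$, so the error exceeds $2h$. Points further to the left do not help. With both points $\lambda-h$ and $\lambda+h$, the average of the two cuts is $t\ge-h^2$.

For comparison, minimize $u^2$ subject to $u\ge\lambda$. The cut $t\ge2\nu u-\nu^2$ from a single visit at $\nu=\lambda-h\ge0$ already has error $h^2$.
\end{example}

A right-hand side parameter translates the cuts, whereas a general parameter also tilts them. The tilts cancel when the earlier visits surround the new value, which a monotone sweep prevents.

\section{Theoretical results}\label{sec:theory}

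\subsection{Properties}
The first lemma extends the computation in Example~\ref{ex:one}. What matters is that a single vector $q$ serves for all $\nu$.

\begin{lemma}\label{lem:error}
Under Assumption~\ref{as:reg} there is a constant $C_1\ge1$, depending only on $L$, with the following property. For every $y\in Y$, $\lambda\in P$ and $\X$, there is $q\in\R^k$ with $\|q\|\le1$ such that
\begin{equation}\label{eq:error}
v_y(\lambda)-m_y(\X,\lambda)\le C_1\bigl(\|\nu-\lambda\|^2+q^\top(\nu-\lambda)\bigr)
\end{equation}
for every $\nu\in P$ with $(x_y(\nu),y)\in\X$. If the parameter is on the right-hand side, then $q=0$ can be chosen.
\end{lemma}

\begin{proof}
For $\bar x,x\in X_y$ put
\begin{align*}
\ell(\lambda,\bar x,x)&=g^\lambda(\bar x,y)+D_xg^\lambda(\bar x,y)(x-\bar x),\\
a(\nu,x)&=D_\lambda\ell(\nu,x_y(\nu),x)^\top\mu_y(\nu),
\end{align*}
where $D_\lambda$ acts on the first argument only. By Assumption~\ref{as:reg}, the function $a$ is bounded and Lipschitz on $P\times X_y$, and the second derivative of $\ell$ in $\lambda$ is bounded. All these constants depend only on $L$.

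The KKT conditions at $\nu$ imply
\[
c^\top x+d^\top y+\mu_y(\nu)^\top\ell(\nu,x_y(\nu),x)\ge v_y(\nu)\qquad\text{for all }x\in X_y .
\]
Expand $\ell$ in its first argument. It follows that every $x\in X_y$ with $\ell(\lambda,x_y(\nu),x)\le0$ satisfies
\begin{equation}\label{eq:dual}
c^\top x+d^\top y\ge v_y(\nu)+a(\nu,x)^\top(\lambda-\nu)-O(\|\nu-\lambda\|^2).
\end{equation}

Let $\hat x$ attain $m_y(\X,\lambda)$, and apply \eqref{eq:dual} to $x=\hat x$. Then exchange $\lambda$ and $\nu$ and apply it to $x=x_y(\nu)$. This is allowed because convexity gives $\ell(\nu,x_y(\lambda),x_y(\nu))\le g^\nu(x_y(\nu),y)\le0$. We obtain
\begin{align*}
m_y(\X,\lambda)&\ge v_y(\nu)+a(\nu,\hat x)^\top(\lambda-\nu)-O(\|\nu-\lambda\|^2),\\
v_y(\nu)&\ge v_y(\lambda)+a(\lambda,x_y(\nu))^\top(\nu-\lambda)-O(\|\nu-\lambda\|^2).
\end{align*}
Add these inequalities and use the Lipschitz continuity of $a$ and $x_y$ to get
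\[
v_y(\lambda)-m_y(\X,\lambda)\le\bar q^\top(\nu-\lambda)+O(\|\nu-\lambda\|^2),
\qquad \bar q=a(\lambda,\hat x)-a(\lambda,x_y(\lambda)).
\]
The vector $\bar q$ is bounded and independent of $\nu$. Choose $C_1$ large enough and set $q=\bar q/C_1$. For a right-hand side parameter, $a$ does not depend on $x$, so $\bar q=0$.
\end{proof}

Taking $\nu=\lambda$ recovers the familiar fact that $m_y=v_y$ once $y$ has been visited at $\lambda$. Hence no assignment is visited twice in one problem. In a stable run with margin $\sigma$, an extra visit therefore has $y\ne y^*$ and $m_y=LB<v(\lambda)-\varepsilon$. Thus
\begin{equation}\label{eq:stable}
\text{every extra visit of a stable run has error greater than }\sigma .
\end{equation}

Next we show that a visit with a large error reduces the distance to $V_y$ throughout a tube.

\begin{lemma}\label{lem:tube}
Let Assumption~\ref{as:reg} hold, let $0<\sigma\le1$, and put $s=\sigma/C_1$. Consider an extra visit to $y$ at $\lambda$ with error greater than $\sigma$. Let $V_y$ be taken just before the visit, and let $q$ be given by Lemma~\ref{lem:error}. Then every point $z$ of
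\[
S=\{\lambda-\theta q+e\mid 1/8\le\theta\le1/4,\ \|e\|\le\sqrt s/4\}
\]
satisfies $\dist(z,V_y)^2\ge\|z-\lambda\|^2+s/8$.
\end{lemma}

\begin{proof}
Let $\nu\in V_y$ and $h=\nu-\lambda$. By \eqref{eq:error}, $\|h\|^2+q^\top h>s$. Hence
\begin{align*}
\|z-\nu\|^2-\|z-\lambda\|^2
&=2\theta(\|h\|^2+q^\top h)+(1-2\theta)\|h\|^2-2e^\top h\\
&\ge s/4+\|h\|^2/2-2\|e\|\|h\|\\
&\ge s/4-2\|e\|^2\ge s/8. \qedhere
\end{align*}
\end{proof}

\subsection{An upper bound for every order}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:reg} hold and let $0<\sigma\le1$. Apply cut tightening to any sequence of $K$ values in $P$. Then each assignment has $O(\sigma^{-(k+1)/2})$ extra visits with error greater than $\sigma$. Consequently, the total number of iterations is at most
\begin{enumerate}
\item[(a)] $K+O(|Y|\,\sigma^{-(k+1)/2})$ if the run is stable with margin $\sigma$;
\item[(b)] $2K+O(|Y|\,\sigma^{-(k+1)/2})$ if $\varepsilon\ge\sigma$, whether or not the optimal assignment changes.
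\end{enumerate}
If the parameter is on the right-hand side, then $(k+1)/2$ can be replaced by $k/2$.
\end{theorem}

\begin{proof}
Put $s=\sigma/C_1$. Let $\rho=0$ for a right-hand side parameter and $\rho=1$ otherwise, so that $\|q\|\le\rho$ in Lemma~\ref{lem:error}. For a fixed $y$ consider
\[
D=\int_{[-1,2]^k}\min\{\dist(z,V_y),\ \rho+\sqrt s\}\,dz .
\]
This quantity starts at $3^k(\rho+\sqrt s)$, is nonnegative, and never increases.

Take an extra visit to $y$ at $\lambda$ with error greater than $\sigma$, and put $r=(\|q\|+\sqrt s)/4$. Every $z\in S$ has $\|z-\lambda\|\le r\le1/2$, so $S\subset[-1,2]^k$. Since $s/8\le2r^2$, we also have
\[
\sqrt{\|z-\lambda\|^2+s/8}\le2r\le\rho+\sqrt s .
\]
By Lemma~\ref{lem:tube}, adding $\lambda$ to $V_y$ lowers the integrand at $z$ by at least
\[
\sqrt{\|z-\lambda\|^2+s/8}-\|z-\lambda\|\ge\frac{s}{24r}.
\]
The set $S$ is the $\sqrt s/4$-neighbourhood of a segment of length $\|q\|/8$, so its volume is $\Omega(r\,s^{(k-1)/2})$. Thus $D$ falls by $\Omega(s^{(k+1)/2})$, whatever the length of $q$. The number of such visits is therefore $O((\rho+\sqrt s)\,s^{-(k+1)/2})$, which gives both exponents.

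Part (a) now follows from \eqref{eq:stable}. For (b), consider an extra visit with error at most $\varepsilon$. After it, $UB$ exceeds the previous value of $LB$ by at most $\varepsilon$, so the algorithm stops in that iteration. Each problem therefore has at most one such visit.
\end{proof}

\subsection{Lower bounds}
The lower bounds apply to every problem in objective form with a nearly optimal assignment $\bar y$ of the following kind. Its solution is interior, moves with the parameter, and stays away from the solutions of the other assignments.

\begin{assumption}\label{as:nondeg}
The problem has objective form, and each $f^\lambda$ is $(1/L)$-strongly convex. For all $\lambda,\nu\in P$, the assignment $\bar y\in Y$ satisfies the following.
\begin{enumerate}
\item[(a)] The set $U_{\bar y}$ contains all points of its affine hull within distance $1/L$ of $u_{\bar y}(\lambda)$.
\item[(b)] $\|u_{\bar y}(\lambda)-u_{\bar y}(\nu)\|\ge\|\lambda-\nu\|/L$.
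\item[(c)] $\|u_{\bar y}(\lambda)-u_y(\nu)\|\ge1/L$ for all $y\in Y\setminus\{\bar y\}$.
\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:cover}
Under Assumptions~\ref{as:reg} and~\ref{as:nondeg} there is $\beta\in(0,1]$, depending only on $L$, with the following property. Suppose that $v_{\bar y}(\lambda)-v(\lambda)+\varepsilon\le\sigma<\beta$. When OA stops at $\lambda$, some $\nu\in V_{\bar y}$ satisfies $\|\nu-\lambda\|^2\le\sigma/\beta$. In a monotone sweep, some $\nu\in V_{\bar y}$ satisfies
\[
\|\nu-\lambda\|^2+|\nu_1-\lambda_1|\le\sigma/\beta .
\]
\end{lemma}

\begin{proof}
Write $u(\cdot)=u_{\bar y}(\cdot)$. Let $E$ be the linear space parallel to the affine hull of $U_{\bar y}$, and let $\Pi$ be the orthogonal projection onto $E$. By Assumption~\ref{as:nondeg}(a), $\Pi\nabla f^\nu(u(\nu))=0$ for all $\nu$. Let $J$ be the partial derivative of $\nabla f^\lambda(u)$ in $\lambda$, evaluated at $(\lambda,u(\lambda))$. Since $u(\cdot)$ is Lipschitz,
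\begin{equation}\label{eq:tilt}
\begin{split}
\Pi\nabla f^\lambda(u(\nu))&=\Pi\bigl(\nabla f^\lambda(u(\nu))-\nabla f^\nu(u(\nu))\bigr)\\
&=\Pi J(\lambda-\nu)+O(\|\lambda-\nu\|^2).
\end{split}
\end{equation}
By strong convexity and Assumption~\ref{as:nondeg}(b), the left side has norm at least $\|u(\nu)-u(\lambda)\|/L\ge\|\lambda-\nu\|/L^2$. Letting $\nu\to\lambda$ gives $\|\Pi Jh\|\ge\|h\|/L^2$ for all $h\in\R^k$. This holds first for interior $\lambda$, and then on all of $P$ by continuity. Hence there is $w\in E$ with $\|w\|\le L^2$ and $J^\top w=-(1,0,\dots,0)^\top$.

We evaluate the cuts at $\hat u=u(\lambda)+\tau w$, which lies in $U_{\bar y}$ if $|\tau|\le L^{-3}$. Put $f^*=f^\lambda(u(\lambda))$. By strong convexity, the cut at a point $\bar u$ has the value
\[
f^\lambda(\bar u)+\nabla f^\lambda(\bar u)^\top(\hat u-\bar u)
\le f^*-\frac{\|\bar u-u(\lambda)\|^2}{2L}+\tau\,w^\top\nabla f^\lambda(\bar u).
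\]
Let $|\tau|\le\beta$, where $\beta\le1/(4L^3)$ is small enough in terms of $L$. If $\bar u$ comes from an assignment other than $\bar y$, then by Assumption~\ref{as:nondeg}(c) the value is at most
\[
f^*-\frac1{2L^3}+|\tau|L^3\le f^*-\beta .
\]
If $\bar u=u(\nu)$, then by Assumption~\ref{as:nondeg}(b) and \eqref{eq:tilt} the value is at most
\[
f^*-\Bigl(\frac1{2L^3}-O(|\tau|)\Bigr)\|\lambda-\nu\|^2-\tau(\lambda_1-\nu_1)
\le f^*-\beta\|\lambda-\nu\|^2-\tau(\lambda_1-\nu_1).
\]

When OA stops,
\[
m_{\bar y}(\X,\lambda)\ge LB\ge v(\lambda)-\varepsilon\ge v_{\bar y}(\lambda)-\sigma .
\]
Since $-T\le f^*-1$, some cut must have value at least $f^*-\sigma$ at $\hat u$. As $\sigma<\beta$, this cut comes from $\bar y$. Thus some $\nu\in V_{\bar y}$ satisfies
\[
\beta\|\lambda-\nu\|^2+\tau(\lambda_1-\nu_1)\le\sigma .
\]
Take $\tau=0$ for the first claim. For the second, take $\tau=\beta$ if the first coordinate is nondecreasing along the sweep, and $\tau=-\beta$ if it is nonincreasing.
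\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:reg} and~\ref{as:nondeg} hold, let $0<\sigma<\beta$, and suppose that $v_{\bar y}-v+\varepsilon\le\sigma$ on $G_N$. When cut tightening solves all problems of $G_N$, the number of visits to $\bar y$ is
\[
\Omega\bigl(\min\{N,\sigma^{-1/2}\}^{k}\bigr)
\]
in every order, and
\[
\Omega\bigl(\min\{N,\sigma^{-1}\}\cdot\min\{N,\sigma^{-1/2}\}^{k-1}\bigr)
\]
in every monotone sweep. For $N\ge1/\sigma$, these bounds are $\Omega(\sigma^{-k/2})$ and $\Omega(\sigma^{-(k+1)/2})$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:cover} assigns a visit to each of the $(N+1)^k$ grid points. One visit is assigned to at most $(1+2N\sqrt{\sigma/\beta})^k$ of them. In a monotone sweep, the second claim of the lemma reduces this number to $(1+2N\sigma/\beta)(1+2N\sqrt{\sigma/\beta})^{k-1}$.
\end{proof}

In a stable run with $y^*\ne\bar y$, all of these visits are extra. The proof uses only that the linearization points are NLP solutions at parameter values already reached. The bounds therefore remain valid under any rule for discarding cuts.

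\section{Improved warm-starting rules}\label{sec:rules}

\subsection{Random order}
The first rule is to shuffle the parameter values before applying cut tightening. The difficulty in its analysis is that cuts from one assignment affect which other assignments are proposed. The visits to a fixed assignment are therefore not a random sample of a fixed set. We use a potential that treats all assignments together.

\begin{theorem}\label{thm:random}
Let Assumption~\ref{as:reg} hold and let the run be stable with margin $\sigma\in(0,1]$. If any set of $K$ values in $P$ is solved by cut tightening in uniformly random order, then the expected number of extra visits is
\[
O\bigl(|Y|^2\,\sigma^{-k/2}\log(2/\sigma)\log(2|Y|K)\bigr).
\]
\end{theorem}

\begin{proof}
Put $s=\sigma/C_1$. Choose a set $Z$ of $M=O(\sigma^{-k/2})$ points such that every point of $[-1,2]^k$ is within $\sqrt s/4$ of $Z$. Before each problem, define
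\[
W_y(\lambda)=\{z\in Z\mid\|z-\lambda\|<\dist(z,V_y)\}.
\]
These sets only shrink as the run proceeds. If solving $\lambda$ next would cause an extra visit to $y$, then $W_y(\lambda)\ne\varnothing$. This follows from \eqref{eq:stable} and Lemma~\ref{lem:tube}, because the tube $S$ contains a point of $Z$.

Let $\Op$ be the set of unsolved values that would need an extra visit if they were solved next. An unsolved $\lambda$ lies in $\Op$ exactly when the MILP with the points $\X\cup\{(x_{y^*}(\lambda),y^*)\}$ has value below $v(\lambda)-\varepsilon$. Since $\X$ grows, $\Op$ also only shrinks. Therefore
\[
\Phi=\sum_{\lambda\in\Op}\ \sum_{y\in Y}\ \sum_{j=1}^{|W_y(\lambda)|}\frac1{j^2}
\]
never increases, and $|\Op|\le\Phi\le2|Y||\Op|$.

Condition on the history and on the event that the next value lies in $\Op$. That value is then uniform on $\Op$. For $y\in Y$ and integers $0\le i\le\log_2M$, let $\Op_{y,i}$ consist of those $\lambda\in\Op$ that would cause an extra visit to $y$ and have $2^i\le|W_y(\lambda)|<2^{i+1}$. There are at most $R=|Y|(1+\log_2M)$ such sets. The expected number of extra visits in the next problem is
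\[
\xi=\frac1{|\Op|}\sum_{y,i}|\Op_{y,i}|\ \ge1 .
\]

Fix $y$ and $i$, and consider the triples $(\lambda,\lambda',z)$ with
\[
\lambda,\lambda'\in\Op_{y,i},\qquad z\in W_y(\lambda)\cap W_y(\lambda'),\qquad\|z-\lambda\|\le\|z-\lambda'\|,
\]
where $\lambda=\lambda'$ is allowed. Let $n_z$ be the number of $\lambda\in\Op_{y,i}$ with $z\in W_y(\lambda)$. Then $\sum_zn_z\ge2^i|\Op_{y,i}|$. By the Cauchy--Schwarz inequality, the number of triples is at least
\[
\frac12\sum_{z\in Z}n_z^2\ge\frac{4^i|\Op_{y,i}|^2}{2M}.
\]
If $\lambda$ is solved next, then it enters $V_y$, and each triple $(\lambda,\lambda',z)$ removes $z$ from $W_y(\lambda')$. For a fixed $\lambda$ these removals are distinct, also across different $y$. Each lowers $\Phi$ by at least $4^{-i-1}$, and the removal of values from $\Op$ can only lower it further. The expected decrease of $\Phi$ is thus at least
\[
\frac1{8M|\Op|}\sum_{y,i}|\Op_{y,i}|^2\ \ge\ \frac{\xi^2|\Op|}{8MR}\ \ge\ \frac{\xi\,\Phi}{16MR|Y|}.
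\]

Put $\Psi=1+\ln\Phi$ if $\Op\ne\varnothing$, and $\Psi=0$ otherwise. In a step that starts with $\Op\ne\varnothing$, the decrease of $\Psi$ is at least the relative decrease of $\Phi$. Hence $\xi$ is at most $16MR|Y|$ times the expected decrease of $\Psi$. A value outside $\Op$ causes no extra visit and does not increase $\Psi$. Summing over the $K$ problems bounds the expected number of extra visits by $16MR|Y|(1+\ln(2|Y|K))$.
\end{proof}

\subsection{Looking ahead}
The second rule applies when the order is prescribed or the optimal assignment changes. Divide $P$ into $H^k$ equal cubes, where $H=\lceil\sqrt{kC_1/\sigma}\,\rceil$, and assign each parameter value to one cube that contains it. When $y$ is first visited in a cube, also add $(x_y(\nu),y)$ to $\X$ for every vertex $\nu$ of that cube.

\begin{proposition}\label{prop:ahead}
Let Assumption~\ref{as:reg} hold and let $0<\sigma\le1$. With this rule, in every order, parts (a) and (b) of Theorem~\ref{thm:upper} hold with the exponent $k/2$. The rule solves $O(|Y|\sigma^{-k/2})$ additional NLP subproblems.
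\end{proposition}

\begin{proof}
Suppose that the vertices of a cube have been added for $y$, and let $\lambda$ lie in that cube. Write $\lambda$ as a convex combination of the vertices and average \eqref{eq:error} with the same weights. The linear terms cancel, so the error at $\lambda$ is at most $C_1k/H^2\le\sigma$. Each assignment therefore has at most one extra visit per cube with error greater than $\sigma$. It also needs at most $(H+1)^k$ additional subproblems. Parts (a) and (b) follow as before.
\end{proof}

\section{Test problems}\label{sec:ex}
Throughout this section $\varepsilon=0$, and the first problem starts with the optimal assignment.

\subsection{A quadratic problem with one binary variable}
Let $\mathbf 1\in\R^k$ be the vector of ones. For $0<\sigma\le1$, consider the objective form of
\begin{equation}\label{eq:quad}
\begin{array}{rl}
\min&\|u'-\mathbf 1-\lambda\|^2+\|u''-\mathbf 1-\lambda\|^2+\sigma y\\
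\text{s.t.}&0\le u'\le3(1-y)\mathbf 1,\quad 0\le u''\le3y\mathbf 1,\quad y\in\{0,1\}.
\end{array}
\end{equation}

\begin{corollary}\label{cor:quad}
Fix $k$, let $\sigma$ be small enough, and put $N=\lceil1/\sigma\rceil$. For \eqref{eq:quad} on $G_N$, the number of extra visits of cut tightening is
\begin{enumerate}
\item[(a)] $\Omega(\sigma^{-k/2})$ and $O(\sigma^{-(k+1)/2})$ in every order;
\item[(b)] $\Theta(\sigma^{-(k+1)/2})$ in every monotone sweep;
\item[(c)] $O(\sigma^{-k/2}\log^2(1/\sigma))$ in expectation in a uniformly random order.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $u_0(\lambda)=(\mathbf 1+\lambda,0)$, $u_1(\lambda)=(0,\mathbf 1+\lambda)$ and $v_1=v_0+\sigma$. The run is stable with margin $\sigma$. Assumptions~\ref{as:reg} and~\ref{as:nondeg} hold with $\bar y=1$ and with $L$ depending only on $k$. Apply Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:random}.
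\end{proof}

\subsection{Sparse linear regression}
Take the regression formulation of \cite{TEK} with an identity design matrix, $\lambda\in[0,1]$ and $1\le\kappa<n$. This is the objective form of
\begin{equation}\label{eq:slr}
\begin{array}{rl}
\min&\frac12\|u-b\|^2+\frac\lambda2\|u\|^2\\
\text{s.t.}&-3y_i\le u_i\le3y_i\ \ (i=1,\dots,n),\quad\sum_iy_i\le\kappa,\quad y\in\{0,1\}^n .
\end{array}
\end{equation}

\begin{corollary}\label{cor:slr}
Fix $n$ and $\kappa$. For every $N\ge2$ there is $b\in[1,\sqrt2]^n$ such that \eqref{eq:slr} has the same unique optimal support for all $\lambda\in[0,1]$, and cut tightening on $G_N$ behaves as follows.
\begin{enumerate}
\item[(a)] In increasing or decreasing order, every problem takes at least $\binom n\kappa$ iterations.
\item[(b)] In uniformly random order, the expected average number of iterations per problem is $1+O(N^{-1/2}\log^2N)$. The constant depends only on $n$.
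\end{enumerate}
\end{corollary}

\begin{proof}
For $0<\delta\le1$, let $b_i=\sqrt{1+\delta}$ for $i\le\kappa$ and $b_i=1$ otherwise. Then
\[
u_y(\lambda)_i=\frac{b_iy_i}{1+\lambda},\qquad
v_y(\lambda)=\frac{\|b\|^2}2-\frac{\sum_ib_i^2y_i}{2(1+\lambda)} .
\]
The optimal support is $\{1,\dots,\kappa\}$, and the run is stable with margin $\delta/4$.

Let $\bar y$ be any support of size $\kappa$. Then $v_{\bar y}-v\le\kappa\delta/2$. The nonzero coordinates of $u_{\bar y}(\lambda)$ lie in $[1/2,\sqrt2]$ and have derivative at most $-1/4$ in $\lambda$. Every other assignment sets at least one of them to zero. Thus Assumptions~\ref{as:reg} and~\ref{as:nondeg} hold with $L$, and hence $\beta$, depending only on $n$.

Choose $\delta=\beta/(\kappa N)$ and apply Lemma~\ref{lem:cover} with $\sigma=\beta/(2N)$. When a monotone sweep leaves $\lambda$, the support $\bar y$ has been visited at a grid point within $1/(2N)$ of $\lambda$. That grid point is $\lambda$ itself, which proves (a). Part (b) is Theorem~\ref{thm:random} with margin $\beta/(4\kappa N)$ and $K=N+1$.
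\end{proof}

\subsection{A problem with irregular solutions}
The last example shows that Assumption~\ref{as:reg}(c) cannot be omitted from Theorem~\ref{thm:random}, nor from Theorem~\ref{thm:upper} when $k\ge2$. Its number of continuous variables grows with $N$.

\begin{example}
Let $\sigma=1/N$, and let $e_0,\dots,e_N$ be the unit vectors of $\R^{N+1}$. Choose a smooth curve $\zeta$ in the unit ball with $\zeta(i/N)=e_i$. With $y\in\{0,1\}$ and $w_j,z_j\in\R^{N+1}$, minimize, in epigraph formulation,
\[
\sum_{j=1}^k\Bigl(\|w_j-\lambda_jz_j\|^2+\eta\|z_j-\zeta(\lambda_j)\|^2\Bigr)+\sigma y+7k\,y(y-1).
\]
Here $(w,z)$ ranges over a polytope lying between the centred balls of radii $2\sqrt k$ and $4\sqrt k$. For small enough $\eta\in(0,\sigma/k)$, parts (a) and (b) of Assumption~\ref{as:reg} hold with $L$ depending only on $k$. The subproblems are solved by $z_j=\zeta(\lambda_j)$ and $w_j=\lambda_jz_j$, with $v_y=\sigma y$. The run is therefore stable with margin $\sigma$.

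At a grid point $\lambda=(l_1,\dots,l_k)/N$, evaluate the cuts at
\[
y=1,\qquad z_j=0,\qquad w_j=\sum_{i\ne l_j}\frac{e_i}{l_j-i}.
\]
This point is admissible, since $\|w_j\|^2<4$. A cut from a visit to $y=0$ has value at most $4k+\eta k+\sigma-7k<0$. Now consider a cut from a visit to $y=1$ at another grid point $(i_1,\dots,i_k)/N$. The linearization of $\|w_j-\lambda_jz_j\|^2$ is at most $2(i_j-l_j)e_{i_j}^\top w_j/N$. This equals $-2\sigma$ if $i_j\ne l_j$, and $0$ otherwise. The cut therefore has value at most $-2\sigma+\eta k+\sigma<0$.

Hence OA cannot stop at $\lambda$ without visiting $y=1$ there. Every order of $G_N$ has $(N+1)^k>\sigma^{-k}$ extra visits.
\end{example}

\section{Conclusions and future research}\label{sec:concl}
Under Assumption~\ref{as:reg}, cut tightening in a stable run makes a bounded number of extra visits, even when the parameters change the gradients. The worst-case exponent in the margin rises from $k/2$ to $(k+1)/2$, and monotone sweeps attain it. A random order restores the exponent $k/2$ up to logarithmic factors. Solving additional subproblems ahead of the sweep restores it in every order.

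These results count iterations and not running time, and the separation between the orders requires nearly tied assignments. We have not tested the two rules numerically. We also do not know whether the logarithmic factors and the quadratic dependence on $|Y|$ in Theorem~\ref{thm:random} are necessary, or whether that theorem extends to runs in which the optimal assignment changes.

\end{document}
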